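# Rank, Weight and Accuracy of Tensorised Critics for Generic Few-Agent Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensorised critics such as Tesseract represent the joint action-value of $n$ agents by a CP decomposition of rank $k$. We ask how well this can be done when the value is a sum of interactions among $d$ agents at a time. Counting parameters suggests a threshold rank $k_0$. We show that for generic interactions, $k=O(k_0)$ and sufficiently many agents, no rank-$k$ critic with weights at most $M$ has error decaying faster than $M^{-k/k_0-\epsilon}$ as $M\to\infty$. For fixed $d\ge3$, many agents and large action sets, a construction attains error $O(M^{-\kappa})$ at rank $(\kappa+o(1))k_0$ for every fixed integer $\kappa\ge1$, so the exponent is sharp at these ranks. We also prove a lower bound on exact rank for generic payoffs on every uniform coordination hypergraph, with the optimal leading constant for fixed $d\ge3$ and large action sets. Finally, the rank needed to contain factorised Q-learning with embedding dimension $D$ is $(1+o(1))nD$, when the action set $U$ is large and $1\ll D\ll n|U|$. The known construction uses about $n^2D/2$ terms.

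## 1 Introduction

In many cooperative tasks the joint action space is exponentially large, but agents interact only in small groups. Multi-agent reinforcement learning (MARL) exploits this through additive values (Sunehag et al., 2018), factorised Q-learning (FQL; Chen et al., 2018) and coordination graphs (Guestrin et al., 2002).

Tesseract (Mahajan et al., 2021) instead treats the action-value at a state as a tensor with one mode per agent, and restricts its CP rank. Its guarantees require a sufficiently large rank. Its authors show that it contains FQL, using $D\binom n2+n$ terms, and they leave the error of rank-insufficient approximation open. This raises two questions. What rank is sufficient for few-agent interactions, and what is lost below it?

Over a wide range of insufficient ranks, the error can be made arbitrarily small, but only through terms with very large weights that almost cancel. The relevant quantity is then the rate at which weight buys accuracy. Methods that bound border rank cannot detect this rate.

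In this work we bound both the rate and the exact rank. Our contributions are:

1. A lower bound on error: a critic that is accurate to $O(M^{-\theta})$ can use only about a $1/\theta$ fraction of its parameters to represent interactions, when the number of agents is large (Theorem 2).
2. A construction that attains this fraction for integer $\theta$, order $d\ge3$ and large action sets (Theorem 1 and Corollary 2.1).
3. A lower bound on exact rank: each rank-one term accounts for no more parameters than a term involving only $d$ agents (Theorem 3 and Corollary 3.1).
4. The optimal leading constant for the containment of FQL in Tesseract, for large action sets and $1\ll D\ll n|U|$ (Corollary 3.2).

## 2 Background

**Cooperative MARL settings.** A multi-agent MDP (MMDP) has a finite state set $S$, agents $[n]=\{1,\dots,n\}$, actions $U=\{0,\dots,b\}$ with $b\ge1$, and discount $\gamma<1$. The reward $R(s)$, the transition probability $P(s,s')$ and the action-value $Q^\pi(s)$ are functions on $U^n$, that is, tensors of order $n$. They satisfy
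$$Q^\pi(s)=R(s)+\gamma\sum_{s'}V^\pi(s')P(s,s').$$
For $1\le d\le n$, let $\mathcal P_d$ be the space of sums of real functions that each depend on at most $d$ agents.

**Tensor decomposition.** A rank-$k$ critic with weight bound $M$ is a tensor
$$\sum_{r=1}^k w_r\,g_{r,1}\otimes\cdots\otimes g_{r,n},\qquad g_{r,i}\in\mathbb R^U,\quad \|g_{r,i}\|_2=1,\quad |w_r|\le M. \tag{1}$$
Let $\mathrm{err}_k(T,M)$ be the Frobenius distance from $T$ to the set of these critics. The *accuracy exponent* is
$$\theta_k(T)=\sup\{\theta\ge0:\ \mathrm{err}_k(T,M)=O(M^{-\theta})\text{ as }M\to\infty\}.$$
Here $T$ is fixed, so the choice of norm does not matter. The rank of $T$ is the least $k$ for which (1) can equal $T$ with unrestricted weights. Complex rank allows complex factors, and is never larger.

**Derivations.** A derivation of a field is an additive map $\partial$ with $\partial(fg)=f\partial g+g\partial f$. We use the following standard fact. If $a_1,\dots,a_h$ in $\mathbb R$ or $\mathbb C$ are algebraically independent over $\mathbb Q$, then that field has derivations with $\partial_i a_j=\mathbf 1[i=j]$. To obtain them, extend the $a_i$ to a transcendence basis, and extend the partial derivatives through the remaining algebraic extension.

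## 3 Methodology

### 3.1 Counting free interactions

Introduce a variable $x_{i,a}$ for the indicator that agent $i$ plays $a\in[b]$. Tensors correspond bijectively to polynomials
$$T=\sum_\alpha T_\alpha x^\alpha,\qquad x^\alpha=\prod_{i\in\operatorname{dom}\alpha}x_{i,\alpha(i)},$$
where $\alpha$ ranges over partial maps from $[n]$ to $[b]$. Write $|\alpha|=|\operatorname{dom}\alpha|$. A rank-one tensor is a product of $n$ affine forms, one for each agent. The space $\mathcal P_d$ consists of the polynomials of degree at most $d$. A translation $x\mapsto x+\xi$ preserves rank, preserves $\mathcal P_d$, and leaves the degree-$d$ coefficients of its members unchanged.

For $T\in\mathcal P_d$ and $J\subseteq[n]$, define
$$h_T(J)=\operatorname{trdeg}_{\mathbb Q}\{T_\alpha:\ |\alpha|=d,\ \operatorname{dom}\alpha\subseteq J\}.$$
This counts the independent top-order interaction parameters among the agents in $J$.

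We call a collection of parameters *generic* if it is algebraically independent over $\mathbb Q$. This holds almost surely under any distribution with a density. A tensor in $\mathcal P_d$ is generic if its degree-$d$ coefficients are. It then has $\binom nd b^d$ free top-order parameters, while a rank-one term has $nb$ parameters besides its weight. This motivates the threshold
$$k_0=\frac{\binom nd b^d}{nb}.$$

**Proposition 1.** *Fix a policy $\pi$ and transitions with every $P(s,s')\in\mathcal P_d$. For almost every reward $R\in\mathcal P_d^S$, each $Q^\pi(s)$ is a generic member of $\mathcal P_d$.*

*Proof.* By the Bellman equation, $R\mapsto Q^\pi$ is a linear map from $\mathcal P_d^S$ to itself, and $Q^\pi$ determines $R$. The map is therefore invertible, so preimages of null sets are null. ∎

We can thus work with one tensor $T$ at a time.

### 3.2 Constructing an accurate critic

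For single-agent functions $f_i$, write $\prod_i(1+zf_i)=\sum_jz^je_j(f)$. For $m\ge j$, inverting a Vandermonde matrix gives constants $c_0,\dots,c_m$ such that
$$\eta^{-j}\sum_{l=0}^m c_l\prod_i(1+l\eta f_i)=e_j(f)+O(\eta^{m+1-j})\qquad(\eta\to0). \tag{2}$$
There is no error when $m\ge n$. This finite-difference device is classical (Beylkin & Mohlenkamp, 2005).

The weights in (2) are smallest for $j=1$. We therefore represent $d-1$ agents of each interaction exactly and apply (2) to the remaining one. The next lemma lets us do so while wasting almost no parameters. A *line in direction $i$* is a subspace $y_1\otimes\cdots\otimes\mathbb R^b\otimes\cdots\otimes y_d$ of $(\mathbb R^b)^{\otimes d}$, where the $y_j$ are fixed vectors and $\mathbb R^b$ is in position $i$.

**Lemma 1.** *Let $d\ge3$, let $b'$ be the least multiple of $2d$ with $b'\ge b$, and put $p=(b')^{d-1}/d$. Then $(\mathbb R^b)^{\otimes d}$ is spanned by a family with $p$ lines in each direction. For $d=2$ the same holds with $p=b$.*

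Given $T\in\mathcal P_d$, an integer $\kappa\ge1$ and a small $\eta>0$, the critic is built in four steps.

1. For each set $F$ of $d-1$ agents, choose $p$ generic products $\Phi_{F,1},\dots,\Phi_{F,p}$ of linear forms, with one form for each agent of $F$.
2. Find linear forms $\ell_{F,r,i}$ in the variables of agent $i$, and $W\in\mathcal P_{d-1}$, such that
$$T=W+\sum_{F,r}\Phi_{F,r}\sum_{i\notin F}\ell_{F,r,i}.$$
3. Replace each inner sum using (2), with $j=1$, $m=\kappa$ and the product taken over $i\notin F$.
4. Add the terms with $l=0$ to $W$, and expand the result exactly as a sum of tables on $d-1$ agents.

### 3.3 Why are new lower bounds needed?

With $\kappa=1$, $d\ge3$ and large $n$ and $b$, the construction expresses $T$ as a limit of tensors of rank $(1+o(1))k_0$. Flattenings and other closed conditions therefore cannot exclude any larger rank. Counting parameters also stops at $k_0$, since the numbers in (1) have unlimited precision.

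Our bounds use the fact that a critic must also suppress every interaction of order greater than $d$. We differentiate these constraints with respect to the payoffs and measure how many degrees of freedom they consume.

## 4 Analysis

This section states the bounds. Proofs not given here are in Appendices A and B.

**Theorem 1 (Achievable accuracy).** *Let $d\ge2$, let $\kappa\ge1$ be an integer, and let $p$ be as in Lemma 1. Every $T\in\mathcal P_d$ satisfies $\mathrm{err}_k(T,M)=O(M^{-\kappa})$ whenever*
$$k\ge\binom n{d-1}\big(\kappa p+|U|^{d-2}\big).$$

*Proof.* Fix a set $e$ of $d$ agents. Consider the condition that the polynomials $\Phi_{e\setminus i,r}\,x_{i,a}$, for $i\in e$, span all monomials with domain $e$. It is Zariski-open in the factors of the $\Phi$'s, and it is non-empty by Lemma 1. A generic choice satisfies it for all $e$ at once, so Step 2 has a solution.

Step 3 has error $O(\eta^\kappa)$. It produces $\kappa p\binom n{d-1}$ rank-one terms with $l\ge1$, each of weight $O(1/\eta)$.

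The tensor in Step 4 lies in $\mathcal P_{d-1}$ and has norm $O(1/\eta)$. It is a sum of $\binom n{d-1}$ tables with entries $O(1/\eta)$. Fixing the actions of $d-2$ agents splits each table into $|U|^{d-2}$ rank-one terms. Take $\eta$ to be a suitable constant times $1/M$. ∎

Our main result is a converse. It makes no assumption on the factors or on how they are found.

**Theorem 2 (The cost of accuracy).** *For all $\theta,\epsilon>0$ there is an integer $L$ with the following property. Suppose $n\ge L$, $T\in\mathcal P_d$ and $\mathrm{err}_k(T,M)=O(M^{-\theta})$. Then some set $X$ of at least $n-L$ agents satisfies*
$$h_T(X)\le\Big(\frac1\theta+\epsilon\Big)\,k\,nb .$$

Together, the two theorems locate the accuracy exponent.

**Corollary 2.1.** *Fix $d\ge3$ and $C,\epsilon>0$. If $n$ and $|U|$ are large enough in terms of these constants, then every generic $T\in\mathcal P_d$ and every $k\le Ck_0$ satisfy*
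$$\Big\lfloor\frac k{k_0}-\epsilon\Big\rfloor\ \le\ \theta_k(T)\ \le\ \frac k{k_0}+\epsilon .$$
*For $d=2$ this holds with $\lfloor k/(2k_0)-\epsilon\rfloor$ on the left. The right inequality holds for every $|U|\ge2$.*

*Proof.* As $n,b\to\infty$, the rank in Theorem 1 is $(\kappa+o(1))k_0$ for $d\ge3$ and $(2\kappa+o(1))k_0$ for $d=2$. This gives the left inequalities.

Suppose the right inequality fails. Choose a multiple $\theta$ of $\epsilon/2$ in $[k/k_0+\epsilon/2,\ k/k_0+\epsilon]$. Only finitely many values of $\theta$ can arise, so one $L$ serves for all of them. Theorem 2 with tolerance $\epsilon'$ gives
$$\binom{n-L}d\Big/\binom nd\le\Big(\frac1\theta+\epsilon'\Big)\frac k{k_0}\le\frac C{C+\epsilon/2}+C\epsilon'.$$
For small $\epsilon'$ the right side is a constant below $1$. The left side tends to $1$ as $n$ grows, a contradiction. ∎

For $d\ge3$, each further $k_0$ terms thus buy one more power of $M$. We next ask when the error can vanish altogether.

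**Theorem 3 (The cost of exactness).** *If $T\in\mathcal P_d$ has complex rank at most $k$, then*
$$\sum_{j=1}^n\frac1j\ \mathbb E_{|J|=j}\big[h_T(J)\big]\le k\Big(b+\frac1d\Big),$$
*where $J$ is a uniformly random set of $j$ agents. In particular, $h_T([n])\le k(db+1)$.*

This holds for all $n$, $b$ and $d$. Although a rank-one term has $nb+1$ parameters, it is credited with only $db+1$, the number that a term on $d$ agents has.

**Corollary 3.1 (Coordination hypergraphs).** *Let $E$ be any family of $d$-element sets of agents, and let $T=\sum_{e\in E}f_e(u_e)$ with jointly generic real tables $f_e$. Then*
$$\operatorname{rank}T\ \ge\ \operatorname{rank}_{\mathbb C}T\ \ge\ |E|\,\frac{b^d}{db+1}.$$
*For fixed $d\ge3$ and $|U|\to\infty$, the complex rank is at most $1+o(1)$ times this bound, uniformly in $n$ and $E$. The same is true of the real rank on a non-empty open set of tables.*

In this regime, decomposing each table separately is asymptotically optimal, however much the edges overlap.

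For the complete hypergraph the lower bound is about $(n/d)k_0$. Hence, for $d\ge3$ and large $n$ and $|U|$, a generic $T$ has no best rank-$k$ approximation for any $k$ between $(1+o(1))k_0$ and $(1-o(1))(n/d)k_0$. In the setting of Proposition 1, Tesseract's projection $\Pi_kQ^\pi$ is undefined throughout this range.

An FQL value with embedding dimension $D$ has the form
$$T(u)=\sum_iq_i(u_i)+\sum_{i<j}\langle f_i(u_i),f_j(u_j)\rangle,\qquad f_i:U\to\mathbb R^D.$$

**Corollary 3.2 (FQL).** *Let $a=\lceil D/b\rceil\le n$.*

*(i) Every FQL value has rank at most $n(D+1)$. With generic embeddings, its rank is at least*
$$\frac{2b}{2b+1}\,D\Big(n-a-a\ln\frac na\Big).$$

*(ii) Fix an integer $\theta\ge1$. Rank $(2\theta+1)(D+1)+1$ suffices for error $O(M^{-\theta})$. With generic embeddings, $n\to\infty$ and $D=o(nb)$, rank $(1-o(1))\theta D$ is necessary.*

When $|U|\to\infty$ and $1\ll D\ll n|U|$, both bounds in (i) are $(1+o(1))nD$. The construction of Mahajan et al. (2021, Proposition 2) can therefore be improved by a factor of about $n/2$, and by no more. Their scenario with the most agents has $n=27$, $|U|=36$ and $D=10$. There their construction uses 3537 terms, while the generic rank lies between 224 and 297.

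## 5 Related Work

Mahajan et al. (2021) and Van Der Vaart et al. (2021) study MARL under an assumption of low CP rank. We quantify that assumption for few-agent interactions. Johndrow et al. (2017) bound the nonnegative rank of sparse log-linear models, in which interactions multiply. Katar (2026) relates the flattening ranks of coalitional games to their interactions. Flattening ranks never exceed border rank.

*Diverging weights* in CP approximation were analysed by de Silva & Lim (2008). Beylkin & Mohlenkamp (2005) use finite differences to trade rank against conditioning for sums of few-body terms, which gives upper bounds. The closest lower bound we know is due to Hackbusch (2022), who studies the minimal rate of divergence at border rank two. Corollary 2.1 concerns ranks of order $(n|U|)^{d-1}$ and identifies how the rate depends on the rank.

*Gaps between rank and border rank* are well known for the W-tensor, which is an additive game, and for its powers (Zuiddam, 2017). Christandl et al. (2019) use a pairwise tensor of small border rank. Our contribution on exact rank is the additivity over arbitrary hyperedges, with its leading constant.

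Several of our tools are borrowed. Counting by transcendence degree is standard in algebraic complexity (Bürgisser et al., 1997). Lemma 1 is an instance of the splitting method of that book and of Abo et al. (2009). The proof of Theorem 2 uses the cyclic lifting of periodic linear systems and the non-Archimedean form of Jensen's formula. Lemma 3 adapts Lubell's (1966) proof of Sperner's theorem.

## 6 Conclusions & Future Work

For generic interactions of fixed order $d\ge3$, with many agents and actions, rank just above $\kappa k_0$ gives accuracy exponent close to $\kappa$, for each fixed integer $\kappa\ge1$. Exact representation needs rank at least about $(n/d)k_0$.

These results concern representation rather than sample complexity, and special payoffs can be much cheaper than generic ones. Theorem 2 is asymptotic in $M$, and our $L$ is exponential in a polynomial of $\theta$, $1/\theta$ and $1/\epsilon$. It remains open to find the exponent when $k/k_0$ is far from an integer or grows polynomially with $n$, and to close the factor of two at $d=2$.

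## A Additional Proofs

### A.1 Proof of Lemma 1

For $d=2$, coordinate lines suffice. Let $d\ge3$. Projecting each mode from $\mathbb R^{b'}$ onto $\mathbb R^b$ maps lines onto lines, so we may assume $b=b'$.

Split the first mode into two halves. Cut the first half, a $(b/2)\times b\times\cdots\times b$ array, into $b$ slices by fixing the second index. Cover these slices by coordinate lines as follows:

- Cover $b/d$ slices in direction 1, using $p$ lines.
- Cover $2b/d$ slices in direction 3, using $p$ lines.
- For each $i\ge4$, cover $b/d$ slices in direction $i$, using $p/2$ lines.

Treat the second half in the same way, with modes 2 and 3 exchanged. In total there are $p$ lines in each direction $i\ge2$. Keep these fixed.

For each half, spanning is now a non-empty Zariski-open condition on the vectors that define its $p$ lines in direction 1. Some choice of vectors therefore works for both halves. The $p$ full lines in direction 1 with these vectors contain the corresponding lines of both halves. ∎

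### A.2 Proof of Theorem 2

The proof uses a few agents as probes for unwanted higher-order interactions. We first show that the probes can be grouped so that most terms have the same magnitude on every group.

**Lemma 2.** *For integers $m,G\ge1$ and $\delta\in(0,1)$, there is $L\ge(m+1)/\delta$ with the following property. Let $n\ge L$ and $\lambda_1,\dots,\lambda_k:[n]\to\{0,\dots,G\}$. Then there are disjoint non-empty sets $B_1,\dots,B_m\subseteq[n]$, of total size at most $L$, for which at most $\delta kn$ pairs $(r,i)$ are bad.*

*Here $r$ is* balanced *if the $m$ numbers $\min_{B_j}\lambda_r$ have a common value $\lambda_r^*$. The pair $(r,i)$ is* bad *if $r$ is not balanced, or if $\lambda_r(i)<\lambda_r^*$.*

*Proof.* Put $\Gamma=\lceil10mG/\delta\rceil$ and $L=\lceil2(m2^\Gamma)^2/\delta\rceil$. Draw $\beta$ uniformly from $\{2,4,\dots,2^\Gamma\}$. Form each $B_j$ from $\beta$ independent uniform draws from $[n]$.

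Fix $r$ and $l\in[G]$, and let $x$ be the density of the set $\{i:\lambda_r(i)<l\}$. Consider the event that one block meets this set and another misses it. It is impossible if $x=0$. Otherwise, given $\beta$, its probability is at most
$$m\min\{\beta x,(1-x)^\beta\}\le m\min\{\beta x,1/(\beta x)\}.$$
These bounds sum to at most $4m$ over all values of $\beta$. An unbalanced $r$ causes this event for some $l$, so $r$ is unbalanced with probability at most $4mG/\Gamma$.

By symmetry, a uniformly random agent has a smaller value of $\lambda_r$ than all of $B_1$ with probability at most $1/(\beta+1)$. Averaged over $\beta$, this is at most $1/\Gamma$. The expected fraction of bad pairs is therefore at most $(4mG+1)/\Gamma\le\delta/2$.

Two draws coincide with probability at most $(m2^\Gamma)^2/n\le\delta/2$. Count every pair as bad in that event. Some outcome then has a bad fraction of at most $\delta<1$, and in that outcome all draws are distinct. ∎

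We turn to the theorem. By decreasing $\theta$ slightly and halving $\epsilon$, we may assume that $\theta$ is rational and that $\mathrm{err}_k(T,M)\le M^{-\theta}$ for all large $M$. Put $N=nb$. Choose $\delta<1$ to be the reciprocal of an integer, with $3\delta/\theta+2\delta\le\epsilon$. Set
$$G=1/\delta+2,\qquad m=\lceil(\theta+1)/\delta\rceil,$$
and take $L$ from Lemma 2.

**Step 1: Passing to power series.** Write $\tau=1/M$. We use two standard facts (Basu et al., 2006, Chapters 3 and 5). A semialgebraic family of non-empty sets has a semialgebraic selection. Germs of semialgebraic functions at $\tau=0^+$ embed in the field $K$ of real Puiseux series, and $f=O(\tau^y)$ holds exactly when the least exponent $v(f)$ is at least $y$. For a matrix over $K$, let $v$ denote the least valuation of its entries.

These facts give a critic (1) over $K$ whose error has valuation at least $\theta$ and whose weights have valuation at least $-1$. Each factor is a unit vector, so it converges to a non-zero affine form as $\tau\to0$.

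Translate $x$ by a rational vector at which none of these limiting forms vanishes. Every factor now has a constant term of valuation zero, which we absorb into the weight. The critic becomes
$$\sum_rw_r\prod_i\Big(1+\sum_at_{r,i,a}x_{i,a}\Big),\qquad v(w_r)\ge-1,\quad v(t_{r,i,a})\ge0.$$
Comparing coefficients gives
$$\sum_rw_rt_r^\alpha=\mathbf 1[|\alpha|=d]\,T_\alpha+O(\tau^\theta)\qquad(|\alpha|\ge d). \tag{3}$$

**Step 2: Choosing the probes.** Apply Lemma 2 to
$$\lambda_r(i)=\min\big\{G,\ \lfloor\min_av(t_{r,i,a})/\delta\rfloor\big\},$$
and let $X$ be the set of agents outside the blocks. Put
$$\sigma_{r,j}=\sum_{i\in B_j}\sum_a c_{i,a}t_{r,i,a}.$$
Choose the rational numbers $c_{i,a}$ outside finitely many hyperplanes, so that no leading terms cancel. For balanced $r$ and every $j$, we then have
$$v(\sigma_{r,j})\ge\lambda_r^*\delta,\qquad\text{and}\qquad v(\sigma_{r,j})<(\lambda_r^*+1)\delta\ \text{ if }\lambda_r^*<G. \tag{4}$$

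For $J\subseteq[m]$, write $\sigma_{r,J}=\prod_{j\in J}\sigma_{r,j}$. The sets $X,B_1,\dots,B_m$ are disjoint. So for $|\alpha|=d$ and $\operatorname{dom}\alpha\subseteq X$, rational combinations of (3) give
$$\sum_rw_rt_r^\alpha\sigma_{r,J}=\mathbf 1[J=\emptyset]\,T_\alpha+O(\tau^\theta). \tag{5}$$

**Step 3: Differentiating.** Let $\mathcal I$ index a transcendence basis among the coefficients $T_\alpha$ in (5), so that $|\mathcal I|=h_T(X)$. Let $\partial_\alpha$, $\alpha\in\mathcal I$, be the dual derivations of $\mathbb R$. Applied to each coefficient of a series, they become derivations of $K$ that do not decrease valuation.

Call the following elements *frozen*: every $w_r$, every $\sigma_{r,j}$, and every $t_{r,i,a}$ with $(r,i)$ bad. There are at most $k(m+1)+\delta kN\le2\delta kN$ of them. The $K$-linear combinations of the $\partial_\alpha$ that annihilate all frozen elements form a space of dimension
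$$h\ge h_T(X)-2\delta kN. \tag{6}$$
If $h=0$, the theorem follows. Otherwise, write a basis of this space as an $h\times|\mathcal I|$ matrix. Choose an $h\times h$ submatrix whose determinant has least valuation, with columns $\mathcal I'$, and multiply by its inverse. By Cramer's rule, all entries now have non-negative valuation.

We obtain derivations $\nabla_\alpha$, $\alpha\in\mathcal I'$. They annihilate the frozen elements, do not decrease valuation, and satisfy $\nabla_\alpha T_{\alpha'}=\mathbf 1[\alpha=\alpha']$ on $\mathcal I'$. Define the $h\times h$ matrices
$$A_r=\big(\nabla_\alpha(w_rt_r^{\alpha'})\big)_{\alpha,\alpha'\in\mathcal I'}.$$

If $r$ is unbalanced then $A_r=0$, and we omit it from now on. By the Leibniz rule, each remaining $A_r$ is a sum of matrices of rank at most one, indexed by $(i,a)$. The summand for $(i,a)$ contains the factor $\nabla_\alpha t_{r,i,a}$. This factor is zero if $(r,i)$ is bad, and has valuation at least $\lambda_r^*\delta$ otherwise. Hence
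$$\operatorname{rank}A_r\le N,\qquad v(A_r)\ge\lambda_r^*\delta-1. \tag{7}$$
Differentiating (5) gives
$$\sum_r\sigma_{r,J}A_r=\mathbf 1[J=\emptyset]\,I+O(\tau^\theta). \tag{8}$$

**Step 4: A rational function of small degree.** Let $C_r$ be the $m\times m$ matrix that sends the $j$th basis vector to $\sigma_{r,j}$ times the next one, cyclically. Define
$$H(z)=\sum_rA_r\otimes(I-zC_r)^{-1},\qquad f(z)=\det\big(I_{mh}-H(z)\big).$$
Factoring each $A_r$ through $K^N$ gives $H(z)=\mathbf E(I-z\mathbf C)^{-1}\mathbf F$, where $\mathbf C=\bigoplus_rI_N\otimes C_r$ has size at most $mkN$. Sylvester's determinant identity yields
$$f(z)=\frac{\det(I-z\mathbf C-\mathbf F\mathbf E)}{\det(I-z\mathbf C)}. \tag{9}$$
The numerator has degree at most $mkN$.

We evaluate $f$ at two scales. We use repeatedly that if $v(Y)>0$, then $v(\det(I-Y))=0$ and $v((I-Y)^{-1})\ge0$.

**Step 5: Small $z$.** Let $v(z)=\delta$, and expand
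$$(I-zC_r)^{-1}=\sum_{l=0}^{m-1}(zC_r)^l+(zC_r)^m(I-zC_r)^{-1}.$$
For $1\le l<m$, each entry of $C_r^l$ is either zero for all $r$, or equals $\sigma_{r,J}$ for a non-empty cyclic interval $J$ that does not depend on $r$. By (8), the terms with $0\le l<m$ contribute $I+O(\tau^\theta)$ to $H(z)$. The remainder contributes valuation at least $m\delta-1\ge\theta$. Thus $v(I-H(z))\ge\theta$, and
$$v(f(z))\ge mh\theta. \tag{10}$$

**Step 6: Large $z$.** Choose a rational $c\in(1+\delta,1+2\delta)$ that exceeds each of the finitely many values $v(\sigma_{r,j})$ lying below $1+2\delta=G\delta$. Let $v(z)=-c$. There are two cases for each $r$.

If $\lambda_r^*=G$, then $v(zC_r)>0$ by (4) and $v(A_r)\ge2\delta$ by (7). So the $r$th summand of $H(z)$ has positive valuation.

If $\lambda_r^*<G$, then $C_r$ is invertible. By (4), the matrix $Y=(zC_r)^{-1}$ satisfies $v(Y)>0$ and $v(Y)>c-(\lambda_r^*+1)\delta$. Since $(I-zC_r)^{-1}=-Y(I-Y)^{-1}$, the $r$th summand has valuation greater than
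$$(\lambda_r^*\delta-1)+c-(\lambda_r^*+1)\delta=c-1-\delta>0.$$

Therefore $v(H(z))>0$, and
$$v(f(z))=0. \tag{11}$$

**Step 7: Comparing the scales.** For a non-zero polynomial $g=\sum_lg_lz^l$ over $K$ and a rational $y$, put $\nu_g(y)=\min_l(v(g_l)+ly)$. Then $v(g(\zeta\tau^y))=\nu_g(y)$ for all but finitely many real $\zeta$. Directly from the definition,
$$0\le\nu_g(\delta)-\nu_g(-c)\le(c+\delta)\deg g.$$
Apply this to the denominator of (9) and to its numerator, which is non-zero by (11). Together with (10) and (11), this gives $mh\theta\le(1+3\delta)mkN$. By (6),
$$h_T(X)\le\Big(\frac{1+3\delta}\theta+2\delta\Big)kN\le\Big(\frac1\theta+\epsilon\Big)kN.\qquad∎$$

### A.3 Proof of Theorem 3

For non-empty $J\subseteq[n]$, let $\mu(J)=\big(|J|\binom n{|J|}\big)^{-1}$. The left side of the theorem is $\sum_J\mu(J)h_T(J)$.

Order the agents uniformly at random, and let $J_i$ consist of $i$ and its predecessors. Then $\Pr[J_i=J]=\mu(J)$ for every $J\ni i$. For a set $e$ of $d$ agents and $i\in e$, it follows that
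$$\mu\{J:J\supseteq e\}=\Pr[i\text{ is last in }e]=1/d. \tag{12}$$

**Lemma 3.** *Let $i\in\Omega\subseteq[n]$. Let $\mathcal F$ be a family of sets containing $i$, in which any two nested members have the same intersection with $\Omega$. Then $\mu(\mathcal F)\le1/|\Omega|$.*

*Proof.* Condition on the positions of the agents outside $\Omega$, and on the relative order of $\Omega\setminus i$. Agent $i$ is then uniform among the $|\Omega|$ remaining positions. The resulting sets $J_i$ form a chain and have distinct intersections with $\Omega$. At most one of them lies in $\mathcal F$. ∎

**Step 1: Linearising.** Take a complex decomposition of $T$ with at most $k$ non-zero terms. Translate $x$ so that every factor has a non-zero constant term, and normalise as in (3). Then
$$\sum_rw_rt_r^\alpha=\mathbf 1[|\alpha|=d]\,T_\alpha\qquad(|\alpha|\ge d).$$
Let $\Omega_r$ be the set of agents $i$ with $t_{r,i,a}\ne0$ for some $a$.

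For $|\alpha|\ge d$, define a vector $z_\alpha$ with coordinates
$$z_\alpha(r,0)=t_r^\alpha,\qquad z_\alpha(r,i,a)=t_r^\alpha\,\mathbf 1[\alpha(i)=a],$$
where the indicator is zero if $i\notin\operatorname{dom}\alpha$. Let $\mathcal X(J)$ be the span of the $z_\alpha$ with $\operatorname{dom}\alpha\subseteq J$. Let $\mathcal Y(J)$ be the span of those among them with $|\alpha|>d$.

For a derivation $\partial$ of $\mathbb C$, consider the linear functional
$$z\mapsto\sum_r(\partial w_r)\,z(r,0)+\sum_{t_{r,i,a}\ne0}w_r\frac{\partial t_{r,i,a}}{t_{r,i,a}}\,z(r,i,a).$$
By the Leibniz rule, it sends $z_\alpha$ to $\partial(\sum_rw_rt_r^\alpha)$. It therefore vanishes on $\mathcal Y(J)$, and sends $z_\alpha$ to $\partial T_\alpha$ when $|\alpha|=d$. Taking derivations dual to a transcendence basis gives
$$h_T(J)\le\dim\mathcal X(J)-\dim\mathcal Y(J). \tag{13}$$

**Step 2: Pivots.** Order the coordinates in blocks by $r$, with $(r,0)$ first in its block. A *pivot* of a subspace is the first non-zero coordinate of one of its non-zero vectors. The number of pivots equals the dimension.

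Let $\mathcal F_p$ be the family of sets $J$ for which the coordinate $p$ is a pivot of $\mathcal X(J)$ but not of $\mathcal Y(J)$. By (13),
$$\sum_J\mu(J)h_T(J)\le\sum_p\mu(\mathcal F_p). \tag{14}$$

Let $p$ lie in block $r$. We claim that nested members of $\mathcal F_p$ have the same intersection with $\Omega_r$.

Suppose instead that $J\subset J'$ are members and $j\in(J'\setminus J)\cap\Omega_r$. Pick $a'$ with $t_{r,j,a'}\ne0$. Define a linear map $\Lambda$, on every block $r'$, by
$$(\Lambda z)(r',0)=t_{r',j,a'}\,z(r',0),$$
$$(\Lambda z)(r',i,a)=t_{r',j,a'}\big(z(r',i,a)+\mathbf 1[(i,a)=(j,a')]\,z(r',0)\big).$$
If $j\notin\operatorname{dom}\alpha$, then $\Lambda z_\alpha=z_{\alpha\cup\{j\mapsto a'\}}$. Hence $\Lambda\mathcal X(J)\subseteq\mathcal Y(J')$. The map $\Lambda$ is lower triangular, and its diagonal entry at $p$ is non-zero. So $p$ is a pivot of $\mathcal Y(J')$, which contradicts $J'\in\mathcal F_p$ and proves the claim.

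**Step 3: Summing.** The vector $z_\alpha$ vanishes on block $r$ unless $\operatorname{dom}\alpha\subseteq\Omega_r$.

For $p=(r,i,a)$, the family $\mathcal F_p$ is therefore empty unless $i\in\Omega_r$, and all its members contain $i$. Lemma 3 gives $\mu(\mathcal F_p)\le1/|\Omega_r|$. These coordinates contribute at most $b$ in total for each $r$.

For $p=(r,0)$, every member of $\mathcal F_p$ contains at least $d$ agents of $\Omega_r$. By Lemma 3,
$$d\,\mu(\mathcal F_p)\le\sum_{i\in\Omega_r}\mu\{J\in\mathcal F_p:i\in J\}\le1.$$

Each block thus contributes at most $b+1/d$ to (14), which proves the main inequality.

For the last assertion, fix a transcendence basis among all degree-$d$ coefficients. Then $h_T(J)$ is at least the number of its members with domain in $J$. By (12), $\sum_J\mu(J)h_T(J)\ge h_T([n])/d$. ∎

## B Relation to Other Methods

### B.1 Coordination hypergraphs: proof of Corollary 3.1

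The $|E|b^d$ coefficients $T_\alpha$ with $\operatorname{dom}\alpha\in E$ are linearly independent rational combinations of the table entries. They are therefore algebraically independent, and Theorem 3 gives the lower bound.

For the upper bound we use a consequence of Abo et al. (2009, Theorem 5.2). For $d\ge3$, the tensors of rank at most $\lfloor|U|^d/(db+1)\rfloor+|U|$ are Zariski-dense in $(\mathbb C^{U})^{\otimes d}$. This set is constructible over $\mathbb Q$, so it contains every generic table. For fixed $d\ge3$ this rank bound is $(1+o(1))b^d/(db+1)$. Summing over $E$ proves the complex statement.

Density also implies that the CP parametrisation of one table has a surjective differential at some point, and hence at some real point. Its real image thus contains an open set, which proves the real statement. ∎

### B.2 FQL: proof of Corollary 3.2

**Upper bounds.** In the notation of (2),
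$$T=e_1(q)+\sum_{l=1}^De_2(f^{(l)}),$$
where $f^{(l)}_i$ is the $l$th coordinate of $f_i$.

With $m=n$, equation (2) writes each $e_2(f^{(l)})$ exactly as a constant plus $n$ rank-one terms. Absorb the constants into $q_1$, and use $n$ terms for $e_1(q)$. This gives rank at most $n(D+1)$.

For (ii), apply (2) with $m=2\theta+1$ to all $D+1$ summands and merge the constant terms. This uses $(2\theta+1)(D+1)+1$ terms. The weights are $O(\eta^{-2})$ and the error is $O(\eta^{2\theta})$.

**Lower bounds.** The degree-two coefficients of $T$ are the inner products between the vectors $f_i(u)-f_i(0)$, $u\in[b]$, that belong to distinct agents.

Let $|J|>a$. Choose $D$ of these vectors from $a$ agents of $J$ as anchors. Their inner products with the $b(|J|-a)$ vectors of the other agents of $J$ are algebraically independent polynomials in the embeddings, because they take arbitrary values when the anchors are the standard basis. For generic embeddings, therefore,
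$$h_T(J)\ge Db(|J|-a).$$

Theorem 3 now gives
$$k\Big(b+\frac12\Big)\ge Db\sum_{j=a+1}^n\Big(1-\frac aj\Big)\ge Db\Big(n-a-a\ln\frac na\Big),$$
which proves (i).

For every fixed $\epsilon>0$ and large $n$, Theorem 2 gives $Db(n-L-a)\le(1/\theta+\epsilon)knb$. Since $a=o(n)$ and $\epsilon$ is arbitrary, this proves (ii). ∎
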